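# Optimal-order spectral gap bounds for swapping chains on long temperature ladders, and a logarithmic Sobolev inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woodard, Schmidler and Huber bounded the spectral gap of parallel tempering, and of general swapping chains, from below by a multiple of $\gamma^{J+3}\delta^2\lambda\lambda_0/(J^3N^4)$. Here $N+1$ is the number of temperatures, $J$ the number of modes, $\gamma$ the bottleneck ratio and $\delta$ the overlap, while $\lambda$ and $\lambda_0$ are the gaps within and between modes. We show that if $N\ge\exp\{C\log^2(2/\gamma)\}$, then the inverse gap is at most an absolute constant times
$$\frac{N^3}{\gamma\delta^2\lambda}+\frac{N^2}{\gamma\lambda\lambda_0},$$
for any number of modes. Over swapping chains this is the exact worst-case order. The bound follows from a finer one in terms of the Hardy constant of the mode weights. For every $N$, we also compare the Dirichlet form of the swapping chain with that of exact resampling. On finite spaces this gives a logarithmic Sobolev inequality and, with the other parameters fixed, a mixing time bound of the optimal order $N^3\log N$.

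**1. Introduction.** Markov chain Monte Carlo with local moves converges slowly when the target distribution has well-separated modes. Parallel tempering [7] addresses this by running chains at a ladder of temperatures and exchanging the states of neighboring chains. The hottest chain finds the modes, and the exchanges carry them to the target level. The cost of the method depends on how fast this transport takes place.

Madras and Zheng [13] proved rapid mixing for two symmetric bimodal examples, using the decomposition method of [12]. Woodard, Schmidler and Huber [19, Theorem 3.1] treated an arbitrary target with an arbitrary partition into $J$ modes. In the notation of Section 3, their theorem gives
$$\mathbf{Gap}(P_{\rm sc})\ge\frac{\gamma^{J+3}\delta^2}{2^{12}(N+1)^4J^3}\,\lambda\lambda_0. \tag{1}$$
Lee and Shen [10] replaced the fraction by one of order $\gamma^{O(\log N)}\delta^2/(J^3(N+1)^{3+2\log_23})$. They also constructed an instance in which the power of $\gamma$ grows like $\log N$.

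Son [17] applies (1) to low-temperature Gibbs measures. Rudzis [16] gives bounds of a different kind, which use no partition and lose a factor at each level. For simulated tempering, which we do not treat, bounds polynomial in the number of modes are given in [6].

We determine the correct order of (1) for long ladders. Once $N$ exceeds a threshold depending only on $\gamma$, the power of $\gamma$ is one, the power of $N$ is three, and $J$ does not appear. Moreover, the costs of small overlap and of a slow hottest chain add instead of multiplying (Theorem 3.1 and Corollary 3.1). Swapping chains with two modes attain this bound up to an absolute constant.

The leading term is governed by a Hardy constant $H$, which describes a single walker moving along the ladder inside one mode. Suppose that the ladder is long, that modes change only at the hottest level, that $\delta,\lambda,\lambda_0$ are bounded below, and that the mode weights are bounded away from one. Then every such chain has inverse gap of order $NH$. This resembles the reduction of the interchange process to a single random walk [4], although here the stationary law is not exchangeable.

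A second result holds for every $N$ (Theorem 3.2). It bounds the Dirichlet form of exact resampling by that of the swapping chain. It needs only a persistence condition, which is weaker than a lower bound on $\gamma$. Up to an absolute constant it improves (1) by a factor of at least $NJ^3\gamma^{-2}$, and it implies the bound of [10]. On finite spaces it also gives a logarithmic Sobolev inequality.

The threshold on $N$ is quasi-polynomial in $1/\gamma$, and we do not claim that it is optimal. Below the threshold our bounds are not in general polynomial in $1/\gamma$.

**2. Preliminaries.** Throughout, $C$ and $c$ denote positive absolute constants whose values may change. For a kernel $P$ reversible with respect to a distribution $\mu$, let $\mathcal E_P(f)=(f,(I-P)f)_\mu$, and define
$$\mathbf{Gap}(P)=\inf_f\frac{\mathcal E_P(f)}{\mathrm{Var}_\mu(f)},\qquad \alpha(P)=\inf_f\frac{\mathcal E_P(f)}{\mathrm{Ent}_\mu(f^2)}.$$
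Here $\mathrm{Ent}_\mu(g)=\mu(g\log g)-\mu(g)\log\mu(g)$. The infima are over $f\in L_2(\mu)$ with positive denominator, and are $+\infty$ if there is no such $f$. On a finite space, $t_{\rm mix}(P)$ is the first time at which the total variation distance to $\mu$ is at most $1/4$ from every starting state.

2.1. *Parallel tempering and swapping chains.* Let $N\ge1$. Let $\pi_0,\dots,\pi_N$ be probability densities on a measure space $\mathcal X$, with $\pi_N$ the target, and let $T_k$ be a $\pi_k$-reversible kernel. Put $\pi_{\rm sc}(x)=\prod_k\pi_k(x_k)$ on $\mathcal X^{N+1}$. Write $(a,b)x$ for $x$ with coordinates $a$ and $b$ exchanged.

The update move $T$ holds with probability $1/2$. Otherwise it applies $T_k$ to a uniformly chosen coordinate $k$. The swap move $Q$ also holds with probability $1/2$. Otherwise it picks $k$ uniformly from $\{0,\dots,N-1\}$ and moves to $(k,k+1)x$ with probability $\min\{1,\pi_{\rm sc}((k,k+1)x)/\pi_{\rm sc}(x)\}$.

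As in [19], the *swapping chain* is $P_{\rm sc}=QTQ$. It is $\pi_{\rm sc}$-reversible and nonnegative definite. *Parallel tempering* is the case $\pi_k\propto\pi_N^{\beta_k}$.

**3. Lower bounds on the spectral gap of swapping chains.** Fix a partition $\{A_1,\dots,A_J\}$ of $\mathcal X$ such that all the weights $p_k(j)=\pi_k[A_j]$ are positive.

The first four quantities are those of [19]. Let $T_k|_{A_j}$ be $T_k$ on $A_j$ with all moves out of $A_j$ rejected. Let $\bar T_0(i,j)$ be the probability that $T_0$ moves into $A_j$ when started from $\pi_0$ conditioned on $A_i$. Mixing within and between modes is measured by
$$\lambda=\min\Big\{1,\min_{k,j}\mathbf{Gap}(T_k|_{A_j})\Big\},\qquad\lambda_0=\min\{1,\mathbf{Gap}(\bar T_0)\}.$$
The overlap and the bottleneck ratio are
$$\delta=\min_{|k-l|=1,\ j}\frac{\int_{A_j}\min\{\pi_k,\pi_l\}}{p_k(j)},\qquad \gamma=\min_j\prod_{k=1}^N\min\Big\{1,\frac{p_{k-1}(j)}{p_k(j)}\Big\}.$$
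We assume that $\lambda,\lambda_0,\delta>0$.

The next three quantities depend only on the weights. They are the *persistence* (compare [20]), the *total variation* of the weights along the ladder, and the *Hardy constant*:
$$\kappa=\min_j\min_{k\le l}\frac{p_k(j)}{p_l(j)},\qquad B=\sum_{k=1}^N\rho_k,\quad\text{where }\rho_k=\sum_j\big(p_k(j)-p_{k-1}(j)\big)_+,$$
$$H=\max_j\max_{1\le m\le N}\Big(\sum_{l=m}^Np_l(j)\Big)\Big(\sum_{k=0}^{m-1}\frac1{p_k(j)}\Big).$$

The last quantity will bound the cost of exchanging two distant levels. Let $I_N$ be the least integer $i\ge0$ with $2^i/(i+1)\ge N$, and put
$$M=\min\bigg\{\frac4{\kappa^2}\prod_{i=1}^{I_N}\Big(1+\frac{9i(i+1)}{\kappa2^i}\Big),\ \frac4{\kappa\gamma^J}\bigg\}.$$
Lemma 5.2 shows that
$$\kappa\ge\gamma,\qquad B\le\frac{\log(1/\gamma)}\kappa,\qquad \frac{N^2}{12}\le H\le\frac{N^2}\kappa,\qquad M\le e^{C\log^2(2/\kappa)}. \tag{2}$$

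**THEOREM 3.1.** *For every swapping chain and every partition as above,*
$$\frac1{\mathbf{Gap}(P_{\rm sc})}\le\frac{CN}{\lambda}\left[\frac{H+(1+B)M\kappa^{-2}N^{3/2}}{\delta^2}+\frac N{\kappa\lambda_0}\right].$$

If $N\ge N_0:=(1+B)^2M^2\kappa^{-4}$, then the term added to $H$ is at most $N^2\le12H$. By (2), $N_0\le\exp\{C\log^2(2/\gamma)\}$. This gives the following corollary.

**COROLLARY 3.1.** *If $N\ge N_0$, and in particular if $N\ge\exp\{C\log^2(2/\gamma)\}$, then*
$$\frac1{\mathbf{Gap}(P_{\rm sc})}\le C\left[\frac{NH}{\delta^2\lambda}+\frac{N^2}{\kappa\lambda\lambda_0}\right]\le C\left[\frac{N^3}{\gamma\delta^2\lambda}+\frac{N^2}{\gamma\lambda\lambda_0}\right].$$

For bounded $J$ the threshold $N_0$ is polynomial in $1/\gamma$.

The next theorem places no restriction on $N$. Let $V_l(f)$ be the expected conditional variance of $f$ under $\pi_{\rm sc}$, given all coordinates except the $l$th. Then $\sum_lV_l$ is the Dirichlet form of the process that resamples each level exactly at rate one.

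**THEOREM 3.2.** *For every $f\in L_2(\pi_{\rm sc})$,*
$$\sum_{l=0}^NV_l(f)\le K\,\mathcal E_{P_{\rm sc}}(f),\qquad\text{where }K=C\left[\frac{MN^3}{\delta^2\lambda}+\frac{N^2}{\kappa\lambda\lambda_0}\right].$$
*In particular, $\mathbf{Gap}(P_{\rm sc})\ge1/K$.*

By (2), $K$ can be bounded without reference to $J$ or $\gamma$. The stated improvement of (1) follows from $M\le4\gamma^{-(J+1)}$. Each factor in the product defining $M$ is at most $15/\kappa$, and $I_N=O(\log(N+1))$. Using this for $\gamma\le1/2$ and (2) otherwise, we get $M\le C\gamma^{-O(\log(N+1))}$. This recovers the bound of [10], with $N^3$ in place of $J^3N^{3+2\log_23}$.

**COROLLARY 3.2.** *Let $\mathcal X$ be finite, and suppose that every point has probability at least $\pi_*>0$ under every $\pi_k$. Put $p_*=\min_{k,j}p_k(j)$ and $\alpha_*=\min_{k,j}\alpha(T_k|_{A_j})$. Then*
$$\frac1{\alpha(P_{\rm sc})}\le\frac{16N}{\alpha_*}+\Big(2+\log\frac1{p_*}\Big)K,\qquad t_{\rm mix}(P_{\rm sc})\le\frac C{\alpha(P_{\rm sc})}\log\Big(2+(N+1)\log\frac1{\pi_*}\Big).$$

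The last theorem says in what sense these bounds are sharp.

**THEOREM 3.3.**

(i) *Suppose that $T_1,\dots,T_N$ never move between partition elements, and put $p^*=\max_{k,j}p_k(j)$. Then $1/\mathbf{Gap}(P_{\rm sc})\ge(1-p^*)NH/3$.*

(ii) *Let $\hat\gamma,\hat\delta,\hat\lambda,\hat\lambda_0\in(0,1/8]$ and $N\ge3\log_2(1/\hat\gamma)$. There is a swapping chain with $J=2$, $\gamma\ge\hat\gamma$, $\delta\ge\hat\delta$, $\lambda\ge\hat\lambda$ and $\lambda_0\ge\hat\lambda_0$ for which*
$$\frac1{\mathbf{Gap}(P_{\rm sc})}\ge c\left[\frac{N^3}{\hat\gamma\hat\delta^2\hat\lambda}+\frac{N^2}{\hat\gamma\hat\lambda\hat\lambda_0}\right].$$

(iii) *For all large $N$ there is a swapping chain on a two-point space $\mathcal X$, with $\gamma=\delta=\lambda=\lambda_0=1$ and $p_*=\pi_*=1/2$, such that $t_{\rm mix}(P_{\rm sc})\ge cN^3\log N$.*

Rejecting the moves of $T_1,\dots,T_N$ between partition elements changes none of the quantities in Theorem 3.1. So part (i) applies, after this modification, to every family of densities, including tempered ones.

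Theorems 3.1 and 3.2 are proved in Section 6, and Theorem 3.3 in the Appendix.

**4. Examples of rapid mixing.**

4.1. *Symmetric distributions.* If the weights do not depend on $k$, then $\kappa=\gamma=1$ and $M\le4$. For all $N$ and $J$, Theorem 3.2 gives
$$\mathbf{Gap}(P_{\rm sc})\ge c\lambda\min\{\delta^2N^{-3},\ \lambda_0N^{-2}\}.$$
Consider the mean-field Ising model on an odd number $n$ of spins, with $N=n$ and $\beta_k=k/n$, as in [19, Section 4.1.1]. There $\delta$ is bounded below in terms of the interaction strength. The kernel $T_0$ is simple random walk on the cube, so $\lambda_0\ge1/n$. The gap is therefore at least of order $\lambda n^{-3}$, whereas (1) gives order $\lambda\lambda_0n^{-4}$.

4.2. *Exponentially many modes with unequal weights.* On $\mathcal X=\{-2,-1,1,2\}^n$, let
$$\pi_N(z)\propto w(\operatorname{sign}z)\exp\Big\{n\sum_i(|z_i|-1)\Big\},$$
where $w:\{-1,1\}^n\to[1,W]$ is arbitrary and $W$ is fixed. Take $N=n^2$ and $\beta_k=k/N$. Let $T_k$ be the Metropolis chain that proposes moving a random coordinate one step in a random direction along the path $-2,-1,1,2$. Steps off the path are rejected.

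Partition $\mathcal X$ into its $J=2^n$ orthants. All weights lie in $[2^{-n}/W,\,2^{-n}W]$, so $\kappa\ge W^{-2}$. Adjacent densities differ by a factor of at most $eW$, so $\delta\ge1/(eW)$. The restricted chains and $\bar T_0$ are products of two-state chains, and $\lambda,\lambda_0\ge1/(2n)$.

Theorem 3.2 gives a gap of order at least $n^{-7}$, with a constant depending on $W$. For this partition, the bounds of [19] and [10] both contain the factor $J^{-3}=8^{-n}$.

**5. Tools for bounding spectral gaps.**

5.1. *Results from the literature.*

**THEOREM 5.1** (Discrete Hardy inequality; see Miclo [14]). *For positive $q_0,\dots,q_N$ and real $d_0,\dots,d_{N-1}$,*
$$\sum_{l=1}^Nq_l\Big(\sum_{k<l}d_k\Big)^2\le4\max_{1\le m\le N}\bigg[\Big(\sum_{l\ge m}q_l\Big)\Big(\sum_{k<m}\frac1{q_k}\Big)\bigg]\sum_{k<N}q_kd_k^2.$$

**THEOREM 5.2** (Tensorization; see [9, Chapter 5]). *Under a product measure, $\mathrm{Var}(f)\le\sum_kE\,\mathrm{Var}_k(f)$ and $\mathrm{Ent}(f^2)\le\sum_kE\,\mathrm{Ent}_k(f^2)$. The subscript $k$ means that only coordinate $k$ is integrated.*

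**THEOREM 5.3** (Diaconis and Saloff-Coste [5, Theorem A.1 and Corollary 3.8]). *Let $\mu$ be a distribution on a finite set, with smallest mass $\mu_*>0$. Then*
$$\mathrm{Ent}_\mu(g^2)\le\big(2+\log(1/\mu_*)\big)\mathrm{Var}_\mu(g).$$
*If $P$ is $\mu$-reversible and nonnegative definite, then $t_{\rm mix}(P)\le C\alpha(P)^{-1}\log(2+\log(1/\mu_*))$.*

The constant given in [5] for the first inequality is $\log(1/\mu_*-1)/(1-2\mu_*)$, which is at most the one stated here.

5.2. *Two elementary lemmas.* Let $\mathcal E_k(f)$ be the Dirichlet form under $\pi_{\rm sc}$ of $T_k$ acting on coordinate $k$. Put
$$\mathcal S_k(f)=\frac12\int\min\{\pi_{\rm sc}(x),\pi_{\rm sc}((k,k+1)x)\}\big(f((k,k+1)x)-f(x)\big)^2dx,$$
and let $\mathcal D(f)=\sum_{k\le N}\mathcal E_k(f)+\sum_{k<N}\mathcal S_k(f)$.

**LEMMA 5.1.** $\mathcal D(f)/(16N)\le\mathcal E_{P_{\rm sc}}(f)\le3\mathcal D(f)/N$.

PROOF. We have $\mathcal E_T=\sum_k\mathcal E_k/(2N+2)$ and $\mathcal E_Q=\sum_k\mathcal S_k/(2N)$. Write $Q=(I+Q')/2$ and $T=(I+T')/2$, and expand $QTQ$ into eight terms. Each term is a Markov kernel preserving $\pi_{\rm sc}$, so its Dirichlet form is nonnegative. Keeping the terms $Q'$, $T'$ and $Q'$ gives $\mathcal E_{P_{\rm sc}}\ge\mathcal E_Q/2+\mathcal E_T/4$. In the other direction, Cauchy–Schwarz over the three stationary moves gives $\mathcal E_{P_{\rm sc}}\le3(2\mathcal E_Q+\mathcal E_T)$. □

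**LEMMA 5.2.** *The inequalities* (2) *hold.*

PROOF. Telescoping $p_k(j)/p_l(j)$ gives $\kappa\ge\gamma$. Next,
$$(p_k(j)-p_{k-1}(j))_+\le p_k(j)\log_+\frac{p_k(j)}{p_{k-1}(j)}\le\frac{p_0(j)}\kappa\log_+\frac{p_k(j)}{p_{k-1}(j)}.$$
Summing over $k$ and then over $j$ gives the bound on $B$.

The product defining $H$ expands into at most $N^2$ ratios, each at most $1/\kappa$. For the lower bound, apply Theorem 5.1 with $q_k=p_k(j)$ and $d_k=1$, and sum over $j$. This gives $N^3/3\le4HN$.

Finally, put $n=\log_2(4/\kappa)$. For $i\le2n$, the $i$th factor in $M$ is at most $Cn^22^{(n-i)_+}$. For $i>2n$ it is at most $1+9i(i+1)2^{-i/2}$, and these factors have a bounded product. Hence $\log_2M\le n^2/2+Cn\log n$. □

**6. Proofs of Theorems 3.1 and 3.2.**

6.1. *Overview of the proofs.* Following [13, 19], define the *signature* $\sigma$ of a state $x$ by $x_k\in A_{\sigma_k}$. Its law is $\mu=p_0\otimes\dots\otimes p_N$. Unless stated otherwise, $E$ denotes expectation at stationarity. For a function $F$ of the signature, put
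$$\nabla_{ab}F(\sigma)=F((a,b)\sigma)-F(\sigma),\qquad D_k=E(\nabla_{k,k+1}F)^2,\qquad D_{ab}=\sum_{k=a}^{b-1}D_k,\qquad D=D_{0N}.$$

Section 6.2 reduces both theorems to inequalities involving $D$ and $V_0(F)$. Section 6.3 shows that exchanging two levels at distance $n$ costs at most $Mn$ times the adjacent exchanges between them. This suffices for Theorem 3.2.

Section 6.5 removes $M$ from the leading term. A mode is carried along the ladder through at most $\sqrt N$ randomly placed waypoints. On a typical leg the weights change little, so adjacent swaps suffice. Each leg leaves a displaced value behind, but these values lie at random places and change the stationary law by only a bounded factor in $L_2$.

6.2. *Reduction to signatures.* We decompose the variance directly, in the manner of [8].

**PROPOSITION 6.1.** *Let $f\in L_2(\pi_{\rm sc})$ and $F=E[f\mid\sigma]$. Then*
$$E(f-F)^2\le\frac{\mathcal D(f)}\lambda,\qquad D\le\frac{12\,\mathcal D(f)}{\delta^2\lambda},\qquad V_0(F)\le\frac{6\,\mathcal D(f)}{\lambda\lambda_0}.$$

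PROOF. Let $W_k=E\,\mathrm{Var}(f\mid\sigma_k,(x_i)_{i\ne k})$. By the definition of $\lambda$, $W_k\le\mathcal E_k(f)/\lambda$. The coordinates are independent given $\sigma$, so Theorem 5.2 gives $E(f-F)^2\le\sum_kW_k$. This proves the first inequality.

For the second, fix all coordinates other than $k$ and $k+1$, and put $\omega=\min\{\pi_k,\pi_{k+1}\}$. Let $\Pi_{ij}$ and $\omega_{ij}$ be the normalized restrictions to $A_i\times A_j$ of $\pi_k\otimes\pi_{k+1}$ and $\omega\otimes\omega$. Write
$$\Pi_{ij}f-\Pi_{ji}f=\omega_{ij}(\Pi_{ij}f-f)+(\omega_{ij}f-\omega_{ji}f)+\omega_{ji}(f-\Pi_{ji}f).$$
Square this, multiply by $p_k(i)p_{k+1}(j)\le\delta^{-2}\omega[A_i]\omega[A_j]$, and apply Jensen's inequality to each of the three terms.

In the outer terms, use $\omega\otimes\omega\le\pi_k\otimes\pi_{k+1}$. After summing over $i,j$ and averaging over the other coordinates, each contributes at most $\delta^{-2}(W_k+W_{k+1})$. In the middle term, $\omega_{ji}$ is the image of $\omega_{ij}$ under the swap, and
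$$\omega(z)\omega(z')\le\min\{\pi_k(z)\pi_{k+1}(z'),\ \pi_k(z')\pi_{k+1}(z)\}.$$
So this term contributes at most $2\delta^{-2}\mathcal S_k(f)$. Jensen's inequality in the other coordinates now gives $D_k\le6\delta^{-2}(\mathcal S_k(f)+W_k+W_{k+1})$. Summing over $k$ proves the second inequality.

For the third, take $g\in L_2(\pi_0)$, and let $\bar g$ be its conditional expectation given the partition. Then
$$\lambda_0\mathrm{Var}(\bar g)\le\mathcal E_{T_0}(\bar g)\le2\mathcal E_{T_0}(g)+4\pi_0\big((g-\bar g)^2\big)\le\frac6\lambda\,\mathcal E_{T_0}(g).$$
Apply this in coordinate $0$, and use Jensen's inequality in the others. □

6.3. *Bounding the cost of a long exchange.* Estimates of the following kind are known as moving particle lemmas. Quastel [15] gives one for a lattice gas with bounded site disorder, by moving particles along sites with similar disorder.

The recursion through three shorter exchanges is due to Lee and Shen [10]. Averaging over the cut point is taken from the bisection method of [3] for the East model, whose relaxation time [1, 3] has the same quasi-polynomial form as our bound on $M$. We combine these ideas with a random marking based on the running minimum of the weights.

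**PROPOSITION 6.2.** *For $a<b$, let $\mu_{ab}$ be $\mu$ with the factor $p_a$ replaced by $p_b$. Then, for every $F$,*
$$\mu_{ab}\big[(\nabla_{ab}F)^2\big]\le M(b-a)D_{ab}.$$

PROOF. For $a\le k\le b$, put $g_k=\min_{a\le i\le k}p_i$ and $r_k=p_k-g_k$. Then $g_a=p_a$, the functions $g_k$ are nonincreasing in $k$, and $\kappa p_k\le g_k\le p_k$. In particular, $r_k\le g_k/\kappa$.

Given $\sigma$, mark the levels $k\in[a,b]$ independently with probabilities $g_k(\sigma_k)/p_k(\sigma_k)$. For $a\le s<t\le b$ and real $u\ge1$, define
$$\nu_{st}(\sigma)=g_t(\sigma_s)g_t(\sigma_t)\prod_{s<k<t}r_k(\sigma_k)\prod_{k\notin[s,t]}p_k(\sigma_k),$$
$$\Omega(u)=\sum_{\substack{a\le s<t\le b\\ t-s-1<u}}\ \sum_\sigma\nu_{st}(\sigma)\big(\nabla_{st}F(\sigma)\big)^2.$$
Then $\Omega(1)\le D_{ab}$, and $\Omega(N)$ includes all pairs $s<t$.

*Step 1: a recursion.* We claim that for $1\le u\le v<2u$,
$$\Omega(v)\le\Big(1+\frac9{\kappa(2u-v)}\Big)\Omega(u). \tag{3}$$
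Take a pair with $n=t-s-1\in[u,v)$. Call a level $m$ admissible if $m-s-1<u$ and $t-m-1<u$. This says that $m-s-1$ lies in the open interval $(n-1-u,\,u)$. So there are at least $2u-n>2u-v$ admissible levels, and all lie strictly between $s$ and $t$.

Let $(x,y,z)$ be the values of $\sigma$ at $(s,m,t)$. Perform the exchange $(s,t)$ as
$$(x,y,z)\to(y,x,z)\to(y,z,x)\to(z,y,x).$$
These three levels contribute to $\nu_{st}(\sigma)$ the factor
$$g_t(x)r_m(y)g_t(z)\le\kappa^{-1}g_t(x)g_m(y)g_t(z).$$
Let $\tau$ be the signature just before one of the three moves. For the first and third moves, the factor is at most $\kappa^{-1}g_m(\tau_s)g_m(\tau_m)g_t(\tau_t)$. Hence
$$\nu_{st}(\sigma)\le\kappa^{-1}\nu_{sm}(\tau)\Pr(t\text{ is the first marked level after }m\mid\tau).$$
For the second move, the factor is at most $\kappa^{-1}g_s(\tau_s)g_t(\tau_m)g_t(\tau_t)$. Hence
$$\nu_{st}(\sigma)\le\kappa^{-1}\nu_{mt}(\tau)\Pr(s\text{ is the last marked level before }m\mid\tau).$$

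Bound $(\nabla_{st}F)^2$ by three times the sum of the three squared increments. Average over admissible $m$, and sum over $s$, $t$ and $\sigma$. Each map $\sigma\mapsto\tau$ is a bijection. The two probabilities above sum to at most one, over $t$ and over $s$ respectively. So each of the three moves contributes at most $3\Omega(u)/(\kappa(2u-v))$, which proves (3).

Apply (3) along $u_i=2^i/(i+1)$, for which $2u_{i-1}-u_i=2^i/(i(i+1))$. This yields
$$\Omega(N)\le D_{ab}\prod_{i=1}^{I_N}\Big(1+\frac{9i(i+1)}{\kappa2^i}\Big). \tag{4}$$

*Step 2: moving along the marked levels.* Draw $\sigma$ from $\mu_{ab}$, and mark the levels strictly between $a$ and $b$ as above. List the marked levels together with the endpoints as $a=s_0<\dots<s_n=b$. Put $\tau^0=\sigma$ and $\tau^i=(s_{i-1},s_i)\tau^{i-1}$.

Applying the first $n-1$ of these exchanges to $(a,b)\sigma$ also produces $\tau^n$. The joint law of $\sigma$ and the marks is invariant under $(a,b)$. Therefore
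$$\mu_{ab}\big[(\nabla_{ab}F)^2\big]\le4(b-a)\,E\sum_{i=1}^n\big(F(\tau^i)-F(\tau^{i-1})\big)^2, \tag{5}$$
where the expectation is over $\sigma\sim\mu_{ab}$ and the marks.

Fix a list in which $s=s_{i-1}$ and $t=s_i$. The probability that this list occurs and that $\tau^{i-1}=\tau$ is a product over levels, with the following factors.

- An unmarked level $k\in(a,b)$ contributes $r_k(\tau_k)$.
- A level $s_h<s$ contributes $g_{s_{h+1}}(\tau_{s_h})\le g_{s_h}(\tau_{s_h})$.
- Level $s$ contributes $p_b(\tau_s)\le g_t(\tau_s)/\kappa$.
- A marked level $k\in[t,b)$ contributes $g_k(\tau_k)$.
- Level $b$ contributes $p_b(\tau_b)$, which is at most $g_t(\tau_t)/\kappa$ if $t=b$.
- A level $k\notin[a,b]$ contributes $p_k(\tau_k)$.

Sum over the marks outside $[s,t]$, using $g_k+r_k=p_k$ and $g_a=p_a$. The result is at most $\kappa^{-2}\nu_{st}(\tau)$. So the expectation in (5) is at most $\kappa^{-2}\Omega(N)$. With (4), this proves the proposition for the first expression in $M$.

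For the second expression, use (5) with every level of $[a,b]$ in the list, as in the paths of [19]. The density of $\tau^{i-1}$ with respect to $\mu$ is then at most
$$\kappa^{-1}\prod_{j=1}^J\prod_{k=1}^N\max\{1,p_k(j)/p_{k-1}(j)\}\le\kappa^{-1}\gamma^{-J}.\qquad\square$$

6.4. *Comparison with exact resampling.*

PROOF OF THEOREM 3.2. Fix $l\ge1$, and let $\sigma\sim\mu$ and $x\sim p_l$ be independent. Replace $\sigma_l$ by $x$ in three steps: put $x$ at level $0$, exchange levels $0$ and $l$, and restore the original $\sigma_0$.

Since $p_l\le p_0/\kappa$, the first and third increments of $F$ each have mean square at most $2V_0(F)/\kappa$. The second step starts from the law $\mu_{0l}$. Proposition 6.2 therefore gives
$$V_l(F)\le\frac6\kappa V_0(F)+\frac32MlD. \tag{6}$$
For $F=E[f\mid\sigma]$ we have $V_l(f)\le2V_l(F)+2E(f-F)^2$. Sum over $l$, and apply Proposition 6.1 and Lemma 5.1. The bound on the gap then follows from Theorem 5.2. □

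PROOF OF COROLLARY 3.2. For a function $g$ on $\mathcal X$, put $\hat g(j)=\pi_k(g^2\mid A_j)^{1/2}$. Then $\mathrm{Var}_{p_k}(\hat g)\le\mathrm{Var}_{\pi_k}(g)$. By Theorem 5.3,
$$\mathrm{Ent}_{\pi_k}(g^2)=\sum_jp_k(j)\,\mathrm{Ent}_{\pi_k(\cdot\mid A_j)}(g^2)+\mathrm{Ent}_{p_k}(\hat g^2)\le\frac{\mathcal E_{T_k}(g)}{\alpha_*}+\Big(2+\log\frac1{p_*}\Big)\mathrm{Var}_{\pi_k}(g).$$
Tensorize by Theorem 5.2, and apply Lemma 5.1 and Theorem 3.2. The mixing time bound follows from Theorem 5.3, because every state has probability at least $\pi_*^{N+1}$. □

6.5. *Transport through random waypoints.* Define
$$\chi_{k,b}(j)=E\big[(\nabla_{k,k+1}F)^2\mid\sigma_b=j\big]^{1/2},\qquad\theta_{ab}=\sum_{a<k\le b}\rho_k.$$
Note that $\sum_jp_b(j)\chi_{k,b}(j)^2=D_k$. The next lemma treats one leg. It separates a main part, which involves neither $\kappa$ nor $M$, from a remainder controlled by $\theta_{ab}$.

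**LEMMA 6.1.** *Let $0\le a<b<l\le N$, and let $h$ be a function of $\sigma_{<a}$ with $Eh^2\le3$. Then*
$$E[h\,\nabla_{ab}F\mid\sigma_a=j,\ \sigma_{\ge l}]=Y(j,\sigma_{\ge l})+Z(j,\sigma_{\ge l}),$$
*where*
$$\big(E\,Y(j,\sigma_{\ge l})^2\big)^{1/2}\le\sqrt3\sum_{k=a}^{b-1}\big(\chi_{k,k}(j)+\chi_{k,b}(j)\big)\quad\text{for each }j,$$
$$\sum_jp_l(j)\,E\,Z(j,\sigma_{\ge l})^2\le6\kappa^{-1}M(b-a)\,\theta_{ab}D_{ab}.$$

PROOF. Put $g=\min_{a\le k\le b}p_k$. Given $\sigma$, accept each level $k\in(a,b)$ with probability $\min\{1,p_{k-1}(\sigma_k)/p_k(\sigma_k)\}$, and accept level $b$ with probability $g(\sigma_b)/p_b(\sigma_b)$. These choices are independent.

Let $\mathcal G$ be the event that all these levels are accepted. It is independent of $(\sigma_{\le a},\sigma_{\ge l})$. A level $k<b$ is rejected with probability $\rho_k$. Since $p_b-g\le\sum_{a<k\le b}(p_k-p_{k-1})_+$, level $b$ is rejected with probability at most $\theta_{ab}$. Thus $\Pr(\mathcal G^c)\le2\theta_{ab}$.

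Let $Y$ and $Z$ be the contributions of $\mathcal G$ and $\mathcal G^c$ to the conditional expectation. By Cauchy–Schwarz,
$$Z^2\le6\theta_{ab}\,E[(\nabla_{ab}F)^2\mid\sigma_a=j,\sigma_{\ge l}].$$
The bound on $Z$ follows from $p_l\le p_b/\kappa$ and Proposition 6.2.

On $\mathcal G$, perform $(a,b)$ by adjacent swaps. First move $j$ from level $a$ to level $b$. Then move the original $\sigma_b$ from level $b-1$ to level $a$. A value that starts at $k\in(a,b)$ only ever occupies $k$ or $k-1$, and its accepted mass is $\min\{p_{k-1},p_k\}$. The value that starts at $b$ has accepted mass $g$, which is at most $p_k$ for every $k\in[a,b]$.

Consider the signature just before the swap $(k,k+1)$. Its law, restricted to $\mathcal G$, is therefore at most $\mu(\cdot\mid\sigma_k=j)$ in the first pass, and at most $\mu(\cdot\mid\sigma_b=j)$ in the second. Apply Cauchy–Schwarz to each increment and add the results. □

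The next proof uses a martingale decomposition, as in [11]. It also bounds a second moment by counting the coincidences of two independent random paths, a device familiar from [2].

**PROPOSITION 6.3.** *For every function $F$ of the signature,*
$$\mathrm{Var}_\mu(F)\le C\Big[\frac N\kappa V_0(F)+\big(H+(1+B)M\kappa^{-2}N^{3/2}\big)D\Big].$$

PROOF. Write $V_0=V_0(F)$ and $L=\lceil\sqrt N/\kappa\rceil$. We have
$$\mathrm{Var}_\mu(F)=\sum_{l=0}^N\Delta_l,\qquad\text{where }\Delta_l=V_l\big(E[F\mid\sigma_{\ge l}]\big)\le V_l(F).$$
For $0\le b<N$, define
$$d_b(j)=\chi_{b,b}(j)+\frac1L\sum_{\max\{0,\,b-2L\}\le k<b}\chi_{k,b}(j).$$
By Cauchy–Schwarz, and because each $k$ occurs for at most $2L$ values of $b$,
$$\sum_{b<N}\sum_jp_b(j)d_b(j)^2\le2D+\frac4L\cdot2LD=10D. \tag{7}$$

We will show that for $1\le l\le N$,
$$\Delta_l\le C\bigg[\frac{V_0}\kappa+\sum_jp_l(j)\Big(\sum_{k<l}d_k(j)\Big)^2+\frac{(1+B)ML}\kappa D\bigg]. \tag{8}$$
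This implies the proposition. Indeed, by Theorem 5.1 and (7), the middle terms sum over $l$ to at most $40HD$, and $L\le2\sqrt N/\kappa$. For $l\le L$, (8) follows from (6). So fix $l>L$.

*Step 1: interpolation.* Let $x,y\sim p_l$ and $\sigma_{>l}$ be independent. Let $\|\cdot\|$ be the $L_2$ norm in these variables, and suppress $\sigma_{>l}$ from the notation. With $m(y)=E[F\mid\sigma_l=y,\sigma_{>l}]$, we have $2\Delta_l=\|m(y)-m(x)\|^2$.

Put $R=\lfloor(l-1)/L\rfloor$ and $w_0=0$. Choose waypoints $w_1,\dots,w_R$ independently, with $w_i$ uniform on the block $\{(i-1)L+1,\dots,iL\}$. Consecutive terms of the sequence $w_0<\dots<w_R<l$ differ by less than $2L$.

Given the waypoints, for $0\le i\le R$ let $\zeta^i$ be a signature with independent coordinates, as follows.

- Level $w_i$ holds $x$, level $l$ holds $y$, and the levels above $l$ hold $\sigma_{>l}$.
- For $1\le t<i$, level $w_t$ has law $p_{w_{t+1}}$.
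- Every other level $k$ has law $p_k$.

Let $\phi_i(x,y)$ be the mean of $F(\zeta^i)$, averaged also over the waypoints. By the symmetry between $x$ and $y$,
$$\sqrt{2\Delta_l}\le2\|\phi_0(x,y)-m(y)\|+2\|\phi_R-\phi_0\|+\|\phi_R(x,y)-\phi_R(y,x)\|. \tag{9}$$
As in (6), $\|\phi_0(x,y)-m(y)\|^2\le2V_0/\kappa$.

*Step 2: the values left behind.* Condition on $w_i$ and all later waypoints. The coordinates of $\zeta^i$ below $w_i$ then have density
$$h_i(\sigma)=E_{w_1,\dots,w_{i-1}}\prod_{t=1}^{i-1}\frac{p_{w_{t+1}}(\sigma_{w_t})}{p_{w_t}(\sigma_{w_t})}$$
with respect to $\mu$, where $h_0=h_1=1$.

Expand $Eh_i^2$ using an independent copy $w'_1,\dots,w'_{i-1}$, with $w'_i=w_i$. The blocks are disjoint, so the expectation over $\sigma$ factors over $t$. The $t$th factor equals one if $w_t\ne w'_t$. Otherwise it equals
$$\sum_j\frac{p_{w_{t+1}}(j)\,p_{w'_{t+1}}(j)}{p_{w_t}(j)}\le\frac1\kappa.$$
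The events $\{w_t=w_t'\}$ are independent and have probability $1/L$. Hence
$$Eh_i^2\le\Big(1+\frac1{\kappa L}\Big)^{N/L}\le\exp\Big\{\frac N{\kappa L^2}\Big\}\le3. \tag{10}$$
Cauchy–Schwarz, (10) and Proposition 6.2 for the pair $(w_R,l)$ now give
$$\|\phi_R(x,y)-\phi_R(y,x)\|^2\le6MLD. \tag{11}$$

*Step 3: the legs.* For $i\ge1$, exchanging levels $w_i$ and $w_{i+1}$ turns the law of $\zeta^i$ into that of $\zeta^{i+1}$. The same holds for $i=0$, except that level $0$ is left with law $p_{w_1}$ instead of $p_0$. Thus
$$\phi_R-\phi_0=\sum_{i=0}^{R-1}E_{w_i,w_{i+1}}E\big[h_i\nabla_{w_iw_{i+1}}F\mid\sigma_{w_i}=x,\ \sigma_{\ge l}\big]-\psi, \tag{12}$$
where $\sigma_l=y$ and, with $q_w=p_w(\sigma_0)/p_0(\sigma_0)$,
$$\psi=\frac1L\sum_{w=1}^LE\big[(q_w-1)F\mid\sigma_w=x,\ \sigma_{\ge l}\big].$$

By (10), Lemma 6.1 applies to each term of the sum in (12). Let $\bar Y$ and $\bar Z$ be the totals of the two parts, averaged over the waypoints. The intervals $[w_i,w_{i+1})$ are disjoint, and each level $b\ge1$ is a waypoint with probability at most $1/L$. Minkowski's inequality, applied for each fixed $x=j$, gives
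$$\|\bar Y\|^2\le3\sum_jp_l(j)\Big(\sum_{k<l}d_k(j)\Big)^2. \tag{13}$$
Minkowski's inequality and Cauchy–Schwarz give
$$\|\bar Z\|\le E_w\sum_i\big(12\kappa^{-1}ML\,\theta_{w_iw_{i+1}}D_{w_iw_{i+1}}\big)^{1/2}\le\big(12\kappa^{-1}MLBD\big)^{1/2}. \tag{14}$$

*Step 4: the hottest level.* Put $G=F-E[F\mid\sigma_{\ge1}]$, so that $EG^2=V_0$. Since $Eq_w=1$, we may replace $(q_w-1)F$ by $q_wG$ in the definition of $\psi$. The functions
$$G_0=E[G\mid\sigma_0,\sigma_{\ge l}],\qquad G_w=E[G\mid\sigma_0,\sigma_w,\sigma_{\ge l}]-G_0\quad(1\le w\le L)$$
are projections of $G$ onto mutually orthogonal subspaces. Hence $\sum_{w=0}^LEG_w^2\le V_0$.

Apply Cauchy–Schwarz in $\sigma_0$, using $Eq_w^2\le1/\kappa$. To change the law of $x$, use $p_l\le p_w/\kappa$. Since $L\ge1/\kappa$, we obtain
$$\|\psi\|\le\Big(\frac{EG_0^2}\kappa\Big)^{1/2}+\frac1{\kappa L}\sum_{w=1}^L(EG_w^2)^{1/2}\le\Big(\frac1{\sqrt\kappa}+\frac1{\kappa\sqrt L}\Big)\sqrt{V_0}\le2\sqrt{\frac{V_0}\kappa}. \tag{15}$$
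Substituting (11)–(15) into (9) proves (8). □

PROOF OF THEOREM 3.1. For $F=E[f\mid\sigma]$ we have $\mathrm{Var}(f)=E(f-F)^2+\mathrm{Var}_\mu(F)$. Propositions 6.1 and 6.3, together with $H\ge1/12$, give
$$\mathrm{Var}(f)\le\frac C\lambda\left[\frac{H+(1+B)M\kappa^{-2}N^{3/2}}{\delta^2}+\frac N{\kappa\lambda_0}\right]\mathcal D(f).$$
By Lemma 5.1, $\mathcal D(f)\le16N\,\mathcal E_{P_{\rm sc}}(f)$. □

## APPENDIX: PROOF OF THEOREM 3.3

By Lemma 5.1, every nonconstant $f$ satisfies
$$\frac1{\mathbf{Gap}(P_{\rm sc})}\ge\frac{N\,\mathrm{Var}(f)}{3\,\mathcal D(f)}. \tag{16}$$

*Part* (i). Choose $j$ and $m$ attaining $H$. Put
$$a_k=\sum_{i<\min\{k,m\}}\frac1{p_i(j)},\qquad f=\sum_ka_k\mathbf 1\{\sigma_k=j\}.$$
Every $\mathcal E_k(f)$ vanishes, by the hypothesis and because $a_0=0$. Also $\mathcal S_k(f)\le(a_{k+1}-a_k)^2p_k(j)$, so $\mathcal D(f)\le a_m$. Finally, $\mathrm{Var}(f)\ge(1-p^*)a_m^2\sum_{l\ge m}p_l(j)$. Now apply (16).

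*Part* (ii). It suffices to give one chain for each of the two terms. Put $m=\lfloor N/3\rfloor$, and let
$$p_k(1)=\min\{1/2,\ \hat\gamma\,2^{(k-m)_+}\},\qquad p_k(2)=1-p_k(1).$$
Then $\gamma=2\hat\gamma$, adjacent weights differ by a factor of at most two, and $p_k(1)=1/2$ for $k\ge2N/3$. In both chains, a point of $\mathcal X$ consists of a mode in $\{1,2\}$ and a *status*. These are independent under each $\pi_k$, and the partition is by mode.

In the first chain, level $k$ has a common status $*$ with probability $2\hat\delta$. Otherwise it has a status that occurs at no other level. For $k\ge1$, $T_k$ resamples the status with probability $2\hat\lambda$. The kernel $T_0$ is the equal mixture of this move and of resampling the mode. Then $\delta\ge\hat\delta$, $\lambda=\hat\lambda$ and $\lambda_0=1/2$.

If level $k$ has status $*$, let $r(k)$ be the first level of the maximal run of such levels containing $k$. Otherwise let $r(k)=k$. Put
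$$f=\sum_k\min\{r(k),m\}\,\mathbf 1\{\sigma_k=1\}.$$
Conditioning on the statuses shows that $\mathrm{Var}(f)\ge cN^3$. Swaps are accepted only inside runs, so every $\mathcal S_k(f)$ vanishes. Resampling the mode at level $0$ does not change $f$.

Suppose that level $k$ lies in a run of length $s$ starting at $u$, and that its status is changed. Then $f$ is unchanged unless $s\ge2$ and $u<m$. In that case the squared change is at most $s^3$ times the number of levels of the run in mode $1$. Its mean over the modes is therefore at most $s^42^s\hat\gamma$. The run has probability at most $(2\hat\delta)^s$, and it contains $s$ choices of $k$. Since $4\hat\delta\le1/2$,
$$\mathcal D(f)\le2\hat\lambda\hat\gamma m\sum_{s\ge2}s^5(4\hat\delta)^s\le C\hat\gamma\hat\delta^2\hat\lambda N.$$
By (16), this gives the first term.

In the second chain, every level $k\ge1$ has status $*$, and $T_k=I$. Level $0$ has a status $\circ$ with probability $2\hat\lambda_0$, and has status $*$ otherwise. The kernel $T_0$ is the equal mixture of two moves. One resamples the status with probability $2\hat\lambda$. The other resamples the mode if the status is $\circ$, and holds otherwise. Then $\delta\ge3/8$, $\lambda=\hat\lambda$ and $\lambda_0=\hat\lambda_0$.

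Let $f$ count the levels with mode $1$ and status $*$. Only a change of status at level $0$ alters $f$, so $\mathcal D(f)\le2\hat\gamma\hat\lambda\hat\lambda_0$. Also $\mathrm{Var}(f)\ge N/12$. By (16), this gives the second term.

*Part* (iii). We use Wilson's method [18]. Let every $\pi_k$ be uniform on $\{-1,1\}$, partitioned into singletons. Let $T_0$ sample from $\pi_0$, and let $T_k=I$ for $k\ge1$.

The functions $\Phi(x)=\sum_k\varphi_kx_k$ form a subspace invariant under $Q$ and $T$. On this subspace,
$$\mathrm{Var}(\Phi)=\sum_k\varphi_k^2,\qquad\mathcal D(\Phi)=\varphi_0^2+\sum_k(\varphi_{k+1}-\varphi_k)^2.$$
Let $\Phi$ be a unit eigenfunction of $P_{\rm sc}$ in the subspace, with the largest eigenvalue $1-\varepsilon$. Lemma 5.1 gives $\mathcal D(\Phi)\le16N\varepsilon$, so $\varepsilon>0$. The same lemma, with the test vector $\varphi_k=k$, gives $\varepsilon\le9/N^3$.

It follows that $\max_k\varphi_k^2\le(N+1)\mathcal D(\Phi)\le C/N$. Hence $\max_x\Phi(x)=\sum_k|\varphi_k|\ge c\sqrt N$.

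Start the chain $(X_t)$ at a maximizer of $\Phi$. From any state, one step changes $\Phi$ by at most $C\mathcal D(\Phi)/N\le C\varepsilon$ in mean square. Thus
$$\mathrm{Var}\,\Phi(X_{t+1})\le(1-\varepsilon)^2\,\mathrm{Var}\,\Phi(X_t)+C\varepsilon,$$
and so $\mathrm{Var}\,\Phi(X_t)\le C$ for all $t$. Meanwhile $E\Phi(X_t)\ge c(1-\varepsilon)^t\sqrt N$, whereas at stationarity $\Phi$ has mean zero and variance one. By Chebyshev's inequality, for large $N$ the total variation distance exceeds $1/4$ whenever $t\le cN^3\log N$. □
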